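\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ser}{\epsilon_{\mathrm{sec}}}
\newcommand{\Ralg}{R_{\mathrm{alg}}}

\begin{document}
\title{Limits of Vector Approximate Message Passing for\\ Sparse Regression Codes with Semi-Random Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu et al.\ showed that sparse regression codes with a row-orthogonal Haar design reach the capacity of the Gaussian channel under Vector Approximate Message Passing (VAMP), and asked about semi-random designs. We show that their result does not extend to that class. Our example interleaves the columns of a direct sum of two Haar designs, one of which holds a small fixed share of the rows. It has the same spectrum and the same order of coherence as a single Haar design. Take $L$ sections of size $M$ polynomial in $L$, the exponential power allocation, and any rate between the equal-power VAMP threshold and capacity. An interleaver that is uneven by only $O(1/\log M)$ then makes VAMP, run with its state evolution parameters, decode nearly all sections wrongly at every iteration after the first. Successive cancellation decodes the same code. For an even interleaver and a $K$-level allocation that takes $K\ge2$ iterations to decode, we prove that the error probability of VAMP at iteration $K$ is $\exp\{-\Theta(L/(\log M)^{2(K-1)})\}$, and that further iterations cannot improve this order. So the loss of $(\log M)^2$ per iteration in the known error bounds really occurs for these designs.
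\end{abstract}

\section{Introduction}
A sparse regression code (SPARC) transmits a weighted sum of $L$ columns of a design matrix, one from each of $L$ sections of $M$ columns. Joseph and Barron proved that SPARCs with Gaussian designs are reliable on the Additive White Gaussian Noise (AWGN) channel at every rate $R$ below the capacity $C$, first under least squares decoding \cite{JB12} and then under a successive decoder \cite{JB14}. The Approximate Message Passing (AMP) decoder \cite{BK17} also reaches capacity \cite{RGV17}, and its error probability was bounded in \cite{RV19}.

For right orthogonally invariant designs, AMP is replaced by Vector AMP (VAMP) \cite{RSF19,MP17}. Hou et al.\ \cite{Hou22} proposed a criterion on the spectrum under which such designs reach capacity. Row-orthogonal designs satisfy it. Xu et al.\ \cite{Xu23} gave the rigorous analysis. For power allocations of order $1/L$ per section, they bound the probability that VAMP leaves its State Evolution (SE) prediction by a fixed amount at iteration $T$ by a constant times
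\begin{equation}\label{eq:known}
\exp\{-\kappa L/(\log M)^{2(T+1)}\}.
\end{equation}
A power of $\log M$ that grows with $T$ also appears in \cite{RV19}. The loss matters, because $T$ diverges as $R$ approaches $C$.

Xu et al.\ leave open the case of semi-random designs \cite{DLS23,DSL24}, where rotational invariance is replaced by random column signs and an entrywise bound on the Gram matrix. A positive answer is plausible. For separable denoisers, such matrices obey the same SE as invariant matrices with the same spectrum \cite{DLS23,DSL24}; see \cite{WZF24,GJKP26} for related universality theorems. Later work on SPARCs treats spatial coupling \cite{Liu25} and multiple-access channels \cite{Yan26}, the latter appealing to this universality class. Known failures of AMP or its SE are attributed to a nonzero mean \cite{CZK14}, to the spectrum \cite{RSFS19}, or to an uneven variance profile \cite{DK26}. We know of no earlier semi-random design on which VAMP decoding of SPARCs fails, and of no design for which the growing power in \eqref{eq:known} was shown to be needed.

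This paper gives one example with both properties: the direct sum of two row-orthogonal Haar designs, one much smaller than the other, with interleaved columns. Throughout, $M$ is polynomial in $L$ and VAMP uses its SE parameters, as in \cite{Xu23}. Theorem~\ref{thm:fail} covers every non-flat allocation of order $1/L$ per section and every rate above the equal-power threshold. It shows that a vanishing unevenness in the interleaver makes VAMP fail permanently. Theorem~\ref{thm:exponent} covers even interleavers and a $K$-level allocation, at rates where decoding takes $K$ iterations. It gives matching upper and lower bounds of order $L/(\log M)^{2(K-1)}$ on the error exponent. Proposition~\ref{prop:sc} shows that the decoder, and not the code, is responsible in both cases. We claim no lower bound for a single Haar block.

The mechanism is an instability. A section that is not yet decodable spreads its posterior weight over both blocks. If the residual variances in the two blocks differ by $d$, the odds between the blocks change by a factor $M^{\Theta(d)}$. The scalar correction term of VAMP removes only the average effect, so the next difference is of order $-d\log M$. Once the weight has moved to the small block, the iteration enters an oscillation that it never leaves.

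\section{SPARCs with Two-Block Designs}
The channel output is
\[
y=Ax_0+w,\qquad w\sim\mathcal N(0,\sigma^2I_n),\qquad A\in\R^{n\times N},\qquad N=ML.
\]
In section $\ell$ the message $x_0$ has one nonzero entry, equal to $\sqrt{E_\ell}$, where $E_\ell=nP_\ell$ and $\sum_\ell P_\ell=P$. Its positions $j_\ell$ are independent and uniform. Logarithms are natural, and
\[
\alpha=\frac nN,\qquad C=\frac12\log\Big(1+\frac P{\sigma^2}\Big),\qquad \Ralg=\frac{P}{2(P+\sigma^2)}.
\]
Here $\Ralg$ is the equal-power threshold of \cite[Theorem 2]{Xu23} for a flat spectrum. Limits are taken as $L\to\infty$ with $\log M/\log L\to a\in(0,\infty)$ and $n=L\log M/R+O(1)$. The numbers $P,\sigma^2,R$, and $K,\theta$ below, are fixed. Sizes are chosen so that $L/K$, $\theta n$ and $\theta N$ are integers.

All allocations satisfy $P_\ell=\Theta(1/L)$ uniformly in $\ell$. Put $\omega_\ell=LP_\ell/P-1$. An allocation is \emph{non-flat} if $\liminf L^{-1}\sum_\ell\omega_\ell^2>0$. The exponential allocation $P_\ell\propto e^{-2C\ell/L}$ is an example.

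We split the sections into $K$ consecutive \emph{layers} $I_1,\dots,I_K$ of equal size. Let $x_0^{\le k}$ be $x_0$ with the layers after $I_k$ set to zero, and let $v_k=\sigma^2+\sum_{\ell>kL/K}P_\ell$. The \emph{$K$-level allocation} averages the exponential allocation over each layer, in the spirit of \cite{GV18}. Thus $v_k=v_0q^k$ with $q=e^{-2C/K}$. We use it with $K\ge2$ and
\begin{equation}\label{eq:rate}
qR_K<R<R_K,\qquad R_K:=\tfrac K2\big(1-e^{-2C/K}\big).
\end{equation}
For $\ell\in I_k$ we then have
\begin{equation}\label{eq:levels}
\frac{E_\ell}{v_{t-1}\log M}\to\frac{2R_K}{R}\,q^{k-t},\quad\text{which is }>2\text{ for }k\le t\text{ and }<2\text{ for }k>t.
\end{equation}
Every $R\in[\Ralg,C)$ satisfies \eqref{eq:rate} for the least $K$ with $R<R_K$. Indeed, $R_K$ increases with the real variable $K$ from $R_1=\Ralg$ to $C$, and $R_{K-1}\ge R_{K/2}=R_K(1+q)/2>qR_K$.

We now define the design. Let $\theta_1=\theta\le1/2$, $\theta_2=1-\theta$, $n_i=\theta_in$ and $N_i=\theta_iN$. Let $Q_1,Q_2$ be independent, with $Q_i$ uniform among $n_i\times N_i$ matrices with orthonormal rows. For a fixed permutation matrix $\Pi$, the \emph{interleaver}, the \emph{two-block design} is
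\begin{equation}\label{eq:design}
A=\alpha^{-1/2}\begin{pmatrix}Q_1&0\\0&Q_2\end{pmatrix}\Pi .
\end{equation}
A superscript $(i)$ on a matrix or on a vector in $\R^n$ selects the rows of block $i$. Let $J_i$ be the set of columns coming from $Q_i$, and $f_\ell$ the fraction of section $\ell$ that lies in $J_1$. The average of the $f_\ell$ is $\theta$. We call $\Delta=\max_\ell|f_\ell-\theta|$ the \emph{imbalance}. It tends to zero in all our results.

For every $\Pi$ we have $AA^T=\alpha^{-1}I_n$ exactly, and the law of $A$ is invariant under sign changes of columns. Moreover, with probability tending to one,
\begin{equation}\label{eq:coherence}
\max_{j,k}\big|(A^TA-I_N)_{jk}\big|=O\big(\sqrt{\log n/n}\big).
\end{equation}
This follows from the Johnson--Lindenstrauss estimate for $Q_i$, applied to the basis vectors and their pairwise sums and differences. Since $\alpha A^TA$ is a projection, $\sqrt\alpha A$ meets the conditions of \cite[Definition 1]{DSL24}, with a bound of the same order as for a single Haar block.

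The VAMP denoiser and its normalized error are
\[
[g(r,\gamma)]_j=\sqrt{E_\ell}\,\frac{e^{\gamma\sqrt{E_\ell}\,r_j}}{\sum_{k\in\mathrm{sec}(\ell)}e^{\gamma\sqrt{E_\ell}\,r_k}}\quad(j\in\mathrm{sec}(\ell)),\qquad
m(\gamma)=\frac1n\E\|x_0-g(x_0+\gamma^{-1/2}Z,\gamma)\|^2,
\]
where $Z\sim\mathcal N(0,I_N)$ and $m(0)=P(1-1/M)$. When $AA^T=\alpha^{-1}I_n$, the linear estimator of \cite[Algorithm 1]{Xu23} maps $s$ to $s+(1-\bar\alpha_{2t})A^T(y-As)$, in the notation of that paper. The algorithm and its SE therefore reduce to
\begin{gather}
\hat x_t=g(r_t,\gamma_t),\qquad s_t=\frac{\hat x_t-\alpha b_tr_t}{1-\alpha b_t},\qquad z_t=y-As_t,\qquad r_{t+1}=s_t+A^Tz_t,\label{eq:vamp}\\
m_t=m(\gamma_t),\qquad b_t=\gamma_tm_t,\qquad \frac1{\gamma_{t+1}}=\sigma^2+\frac{(1-\alpha)m_t}{1-\alpha b_t}.\label{eq:se}
\end{gather}
We start from $r_0=0$ and $\gamma_0=0$. (The initial precision printed in \cite{Xu23} is $1/P$. Zero is the value that matches the uninformative $r_0$ and the initial condition of their threshold analysis.) Since $Ar_t=y+(\alpha^{-1}-1)z_{t-1}$ for $t\ge1$, we have, with $z_{-1}=0$,
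\begin{equation}\label{eq:residual}
(1-\alpha b_t)z_t=y-A\hat x_t+(1-\alpha)b_tz_{t-1}.
\end{equation}
When stopped at iteration $T$, the decoder selects the largest entry of $r_T$ in each section. We write $\ser(T)$ for the fraction of wrong sections.

\section{Analysis of the VAMP Iterates}
The analysis has three steps. Lemma~\ref{lem:growth} exhibits the instability in a deterministic recursion. Lemma~\ref{lem:track} shows that VAMP follows this recursion, and Lemma~\ref{lem:trap} shows that the resulting failure is permanent.

In this section the message is fixed. Our estimates are uniform over the messages that meet the stated hypotheses, as one sees by taking the worst such message for each $L$. An event holds \emph{whp} if, for some constant $c>0$ and all large $L$, its probability is at least $1-M^{-c}$. A quantity is \emph{negligible} if whp its absolute value is at most $M^{-c}$ for some $c>0$. We write $z\approx z'$ if $\|z-z'\|/\sqrt n$ is negligible.

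On $\R^N$ we use the dual pair of norms
\[
\|x\|_{(1)}^2=\sum_\ell\|x_{\mathrm{sec}(\ell)}\|_1^2,\qquad \|x\|_{(\infty)}^2=\sum_\ell\|x_{\mathrm{sec}(\ell)}\|_\infty^2 .
\]
They satisfy $\|x\|_{(\infty)}\le\|x\|\le\|x\|_{(1)}$, and $\|x_0\|_{(1)}=\|\hat x_t\|_{(1)}=\sqrt{nP}$. Let $\|B\|_*$ be the largest spectral norm of a submatrix of $B$ with one column from each section. Then
\begin{equation}\label{eq:norms}
\|B^Tz\|_{(\infty)}\le\|B\|_*\|z\|,\qquad \|Bx\|\le\|B\|_*\|x\|_{(1)}.
\end{equation}
The softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. As in \cite{RGV17,RV19}, this gives
\begin{equation}\label{eq:lip}
\|g(r,\gamma)-g(r',\gamma')\|_{(1)}\le O(\log M)\,\|\gamma r-\gamma'r'\|_{(\infty)}.
\end{equation}
We say that $r$ has \emph{margin} $\mu$ in section $\ell$ if $r_{j_\ell}$ exceeds every other entry of that section by $\mu$. Among the sections where $r$ has margin $\mu$, the number where $r'$ fails to have margin $\mu/2$ is at most
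\begin{equation}\label{eq:margin}
16\,\|r-r'\|_{(\infty)}^2/\mu^2 .
\end{equation}

\subsection{Instability of the SE}
\begin{lemma}\label{lem:se}
(a) For large $L$ and all $t\ge1$, we have $1/v_0\le\gamma_t\le1/\sigma^2$ and $b_t\le\bar b:=P/(P+\sigma^2/2)<1$.

(b) For the $K$-level allocation under \eqref{eq:rate} and $1\le t\le K$, the numbers $\gamma_t^{-1}-v_{t-1}$ and $m_t-(v_t-\sigma^2)$ are negligible.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the posterior covariance of a uniform message observed at precision $\gamma$. The identity $m'(\gamma)=-\frac1n\E\,\mathrm{tr}\,\Sigma^2$ \cite{PP09} and Cauchy--Schwarz give $m'\le-\alpha m^2$. Hence $1/m(\gamma)-\alpha\gamma$ is nondecreasing, and so is the map $\gamma_t\mapsto\gamma_{t+1}$. Since $\gamma_1\ge1/v_0>\gamma_0$, the sequence $\gamma_t$ is nondecreasing and $m_t$ is nonincreasing. Therefore $b_t\le m_t/(\sigma^2+(1-\alpha)m_t)\le\bar b$, which proves (a).

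For (b), $\gamma_1^{-1}-v_0$ is negligible. Suppose that $\gamma_t^{-1}-v_{t-1}$ is. Apply Lemma~\ref{lem:section} with $v=\rho_1=\rho_2=1/\gamma_t$, conditionally on the sent entry. By \eqref{eq:levels}, up to negligible terms, layers $k\le t$ contribute nothing to $m_t$ and the other layers contribute their full power. Now \eqref{eq:se} completes the induction.
\end{proof}

So the SE predicts that one layer is decoded per iteration. To see what it misses, we track the two blocks separately. For $k\le K$, the power per coordinate that layer $k$ places in block $i$ is
\[
\varsigma_k^{(i)}=\frac1{\theta_i}\sum_{\ell\in I_k}P_\ell\one\{j_\ell\in J_i\}.
\]
The \emph{contrast} of the layer is
\begin{equation}\label{eq:contrast}
\chi_k=\varsigma_k^{(1)}-\varsigma_k^{(2)}=\frac1{\theta(1-\theta)}\sum_{\ell\in I_k}P_\ell\big(\one\{j_\ell\in J_1\}-\theta\big).
\end{equation}
Both $\varsigma_k^{(i)}$ are within $|\chi_k|$ of $v_{k-1}-v_k$. We treat the noise as layer $K+1$, with variances $\varsigma_{K+1}^{(1)}=\sigma^2+\chi_{K+1}$ and $\varsigma_{K+1}^{(2)}=\sigma^2$. On the actual channel $\chi_{K+1}=0$. Other values are used only in a change of measure, and do not alter the decoder.

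For the $K$-level allocation, set $\lambda_{0k}^{(i)}=1$ for $1\le k\le K+1$, and
\[
\rho_t^{(i)}=\sum_{k=1}^{K+1}\big(\lambda_{tk}^{(i)}\big)^2\varsigma_k^{(i)},\qquad d_t=\rho_t^{(1)}-\rho_t^{(2)}.
\]
For $1\le t\le K-1$, set
\begin{equation}\label{eq:rec}
\begin{gathered}
h_{t\ell}=\frac{E_\ell\,d_{t-1}}{2v_{t-1}^2},\qquad
\pi_{t\ell}^{(1)}=1-\pi_{t\ell}^{(2)}=\frac{f_\ell e^{h_{t\ell}}}{f_\ell e^{h_{t\ell}}+1-f_\ell},\\
\phi_t^{(i)}=\frac1{v_{t-1}}\sum_{\ell>tL/K}P_\ell\Big(1-\frac{\pi_{t\ell}^{(i)}}{\theta_i}\Big),\qquad
\lambda_{tk}^{(i)}=\one\{k>t\}+\phi_t^{(i)}\lambda_{t-1,k}^{(i)}.
\end{gathered}
\end{equation}
We will see that $\rho_t^{(i)}$ is the variance of the residual in block $i$, and that $\pi_{t\ell}^{(i)}$ is the weight that an undecoded section puts on block $i$. The number $\phi_t^{(i)}$ is the amount by which the scalar $b_t$ is wrong for that block. Note that $d_0=\sum_k\chi_k$.

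\begin{lemma}\label{lem:growth}
Take the $K$-level allocation and $\delta=(\log M)^{-(K-1)}$. Suppose that $\Delta$ and all $\chi_k$ are $O(\delta)$. There are positive constants $\Gamma_0,\dots,\Gamma_{K-1}$, depending only on $P,\sigma^2,R,K$, such that for $0\le t\le K-2$,
\[
\lambda_{tk}^{(i)}=\one\{k>t\}+o(1),\qquad d_t=(-\log M)^t\big(\Gamma_td_0+o(\delta)\big),
\]
and such that $h_{K-1,\ell}=(-1)^K\Gamma_{K-1}d_0/\delta+o(1)$ for $\ell\in I_K$.
\end{lemma}
\begin{proof}
The case $t=0$ holds with $\Gamma_0=1$. Let $1\le t\le K-2$ and $\delta_t=\delta(\log M)^t$, so that $\delta=o(\delta_t)$ and $\delta_t=o(1)$. By induction $h_{t\ell}=O(\delta_t)$, and hence
$\pi_{t\ell}^{(1)}=\theta+\theta(1-\theta)h_{t\ell}+o(\delta_t)$. It follows that $\phi_t^{(i)}=O(\delta_t)$, which gives the claim on $\lambda_{tk}^{(i)}$. It also follows that
\[
\phi_t^{(1)}-\phi_t^{(2)}=-\frac1{v_{t-1}}\sum_{\ell>tL/K}P_\ell h_{t\ell}+o(\delta_t).
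\]
Expanding the square in $\rho_t^{(i)}$ gives
\[
\rho_t^{(i)}=\sum_{k>t}\varsigma_k^{(i)}+2\phi_t^{(i)}\sum_{k>t}\lambda_{t-1,k}^{(i)}\varsigma_k^{(i)}+\big(\phi_t^{(i)}\big)^2\rho_{t-1}^{(i)}
=v_t+2v_t\phi_t^{(i)}+o(\delta_t).
\]
Subtracting the two blocks, we get
\[
d_t=-\frac{v_t}{v_{t-1}^3}\Big(\sum_{\ell>tL/K}P_\ell E_\ell\Big)d_{t-1}+o(\delta_t).
\]
The sum in parentheses is $(1+o(1))\frac KR\sum_{k=t+1}^K(v_{k-1}-v_k)^2\log M$. This completes the induction. The last claim follows from the case $t=K-2$, since $E_\ell/\log M$ has a positive limit on $I_K$.
\end{proof}

\subsection{Concentration on the Two-Block Recursion}
Let $G=(G_1\oplus G_2)\Pi$, where $G_i\in\R^{n_i\times N_i}$ has independent $\mathcal N(0,1/n_i)$ entries. We realize \eqref{eq:design} as $A=WG$, with the block-diagonal matrix $W=(\alpha GG^T)^{-1/2}$. Put $u_k=G(x_0^{\le k}-x_0^{\le k-1})$ for $k\le K$, and $u_{K+1}=w$. These are independent Gaussian vectors, and the coordinates of $u_k^{(i)}$ are independent with variance $\varsigma_k^{(i)}$. Define
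\[
\zeta_t^{(i)}=\sum_k\lambda_{tk}^{(i)}u_k^{(i)},\qquad r_{t+1}^*=x_0^{\le t}+G^T\zeta_t .
\]
The vector $\zeta_t$ is independent of all columns of $G$ that were not sent.

\begin{lemma}\label{lem:track}
Under \eqref{eq:rate} and the hypotheses of Lemma~\ref{lem:growth}, for $0\le t\le K-1$ we have $z_t\approx\zeta_t$, and $\|r_{t+1}-r_{t+1}^*\|_{(\infty)}/\sqrt n$ is negligible. The case $t=0$ holds for every allocation.
\end{lemma}
The proof is in Appendix~\ref{app:track}. The next lemma will turn this estimate into an exponential bound. For two-block designs with the same interleaver, define the distance between $(A,w)$ and $(A',w')$ as $(\|A-A'\|_F^2+\|w-w'\|^2/n)^{1/2}$.

\begin{lemma}\label{lem:stable}
(a) There is a constant $\kappa_0>0$ such that, for every set $\mathcal G$ of pairs with probability at least $1/2$ and every $\tau>0$, the pair $(A,w)$ is within distance $\tau$ of $\mathcal G$ with probability at least $1-2e^{-\kappa_0n\tau^2}$.

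(b) Suppose that $\|A\|_*=O(1)$, that $\|w\|=O(\sqrt n)$, and that $(A',w')$ is within distance $\tau\le1$ of $(A,w)$. For the same message and each fixed $T\ge1$,
\[
\|r_T-r_T'\|_{(\infty)}=O\big(\tau\sqrt n\,(\log M)^{T-1}\big).
\]
\end{lemma}
\begin{proof}
We may take $Q_i$ to be the first $n_i$ rows of a Haar element of $SO(N_i)$. That measure has log-Sobolev constant $O(1/N_i)$ in the Frobenius norm \cite[Theorem 5.16]{Meckes}. So $\alpha^{-1/2}Q_i$ has constant $O(1/n)$, and so does $w/\sqrt n$. Tensorization and the Herbst argument give (a).

For (b), note that $\|A-A'\|_*\le\tau$. By \eqref{eq:vamp}, \eqref{eq:residual} and \eqref{eq:norms}, both runs have $\|z_t\|+\|r_t\|_{(\infty)}=O(\sqrt n)$ for $t\le T$. Put $e_t=\|z_t-z_t'\|+\|r_{t+1}-r_{t+1}'\|_{(\infty)}$. Since $\hat x_0=\hat x_0'$, we have $e_0=O(\tau\sqrt n)$. The same equations and \eqref{eq:lip} give $e_t=O(\tau\sqrt n+e_{t-1}\log M)$.
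\end{proof}

\subsection{Persistence of a Failure}
\begin{lemma}\label{lem:trap}
Fix an allocation and $c_0,\epsilon>0$. For every sufficiently small $\theta$, if $\Delta$ and all $\chi_k$ tend to zero, then whp the following holds for all $t_0\ge1$. If
\begin{equation}\label{eq:trigger}
\|z_{t_0-1}\|\le2\sqrt{nv_0}\qquad\text{and}\qquad\|z_{t_0}^{(1)}\|\ge c_0\sqrt{n/\theta},
\end{equation}
then $\ser(T)\ge1-\epsilon$ for every $T>t_0$.
\end{lemma}
The proof is in Appendix~\ref{app:trap}. It rests on a form of Dvoretzky's theorem: projected on the small block, the convex hull of the codebook is nearly a Euclidean ball. The residual in that block then reverses direction at each step and stays large.

\section{Performance of the VAMP Decoder}
For $\epsilon\in(0,1/2)$, let $\mathcal F_{T_0}$ be the event that $\ser(T)\ge1-\epsilon$ for all $T\ge T_0$. Probabilities are now over the design, the noise and the uniform message, with the interleaver fixed.

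Both theorems use the following tilt. Let $\delta$ be a negative power of $\log M$, and let $D$ be a real constant. Under $\Q$, the positions $j_\ell$ are independent and uniform within each block, with
\begin{equation}\label{eq:tilt}
\Q(j_\ell\in J_1)=\theta+D\delta\omega_\ell+O(1/M).
\end{equation}
The design and the noise keep their laws. Since $L^{-1/2}=o(\delta)$ and $\sum_\ell\omega_\ell=0$, equation \eqref{eq:contrast} shows that, with $\Q$-probability tending to one,
\begin{equation}\label{eq:tiltcontrast}
\chi_k=O(\delta),\qquad d_0=\frac{DP\delta}{\theta(1-\theta)}\cdot\frac1L\sum_\ell\omega_\ell^2+o(\delta).
\end{equation}
We use $\Q$ in two ways.
\begin{itemize}
\item[(T1)] Round the numbers $M(\theta+D\delta\omega_\ell)$ to integers $Mf_\ell$ with the same sum $\theta N$. This gives an interleaver with $\Delta=O(\delta)$ for which the uniform message has a law of the form \eqref{eq:tilt}.
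\item[(T2)] For any interleaver with $\Delta=O(\delta)$, we have $D_{\rm KL}(\Q\|\Prob)=O(L\delta^2)$. Data processing gives $\Q(\mathcal F)\log(1/\Prob(\mathcal F))\le D_{\rm KL}(\Q\|\Prob)+\log2$. So $\Q(\mathcal F)\to1$ implies $\Prob(\mathcal F)\ge e^{-O(L\delta^2)}$.
\end{itemize}

\subsection{Failure on a Semi-Random Design}
\begin{theorem}\label{thm:fail}
Fix $R>\Ralg$, $\epsilon\in(0,1/2)$ and a non-flat allocation with $P_\ell=\Theta(1/L)$. For every sufficiently small fixed $\theta$, the decoder \eqref{eq:vamp}--\eqref{eq:se} on the design \eqref{eq:design} behaves as follows.

(a) There are interleavers with $\Delta=O(1/\log M)$ for which $\Prob(\mathcal F_2)\to1$.

(b) For all interleavers with $\Delta=O(1/\log M)$, including $\Delta=0$, we have $\Prob(\mathcal F_2)\ge\exp\{-O(L/(\log M)^2)\}$.
\end{theorem}
\begin{proof}
Regard all sections as one layer and take $\delta=1/\log M$. By (T1) and (T2), it suffices to find $D$ such that $\Q(\mathcal F_2)\to1$ whenever $\Delta=O(\delta)$.

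The average of $E_\ell/(v_0\log M)$ tends to $2\Ralg/R<2$. By Markov's inequality there are $\eta,c_1>0$, independent of $\theta$, such that the sections with $E_\ell\le(2-\eta)v_0\log M$ carry total power at least $c_1$. Call these sections weak. Take $D$ so large that \eqref{eq:tiltcontrast} gives $E_\ell d_0/(2v_0^2)\ge\log(2/\theta)$ for all $\ell$, and fix a message satisfying \eqref{eq:tiltcontrast}. The weights $\pi_{1\ell}^{(1)}$ defined by \eqref{eq:rec} are then at least $1/2$ for large $L$.

Let $r^*=G^T\zeta_0$ and $x^*=g(r^*,1/v_0)$. Lemmas~\ref{lem:track} and~\ref{lem:norm} and \eqref{eq:lip} give $z_0\approx y\approx\zeta_0$ and $A\hat x_1\approx Gx^*$. Consider
\[
\big\langle G^{(1)}x^*,\zeta_0^{(1)}\big\rangle=\sum_\ell\ \sum_{j\in\mathrm{sec}(\ell)\cap J_1}x_j^*r_j^* .
\]
By Lemma~\ref{lem:surrogate}, a weak section contributes $E_\ell\pi_{1\ell}^{(1)}\rho_0^{(1)}/v_0\ge E_\ell/3$, up to a negligible term. In any other section $x_j^*$ is increasing in $r_j^*$. By Chebyshev's sum inequality, that section contributes at least $-\sqrt{E_\ell}\,|\bar r_\ell|$, where $\bar r_\ell$ is the mean of $r^*$ over $\mathrm{sec}(\ell)\cap J_1$. This mean is negligible: it averages $\Theta(M)$ conditionally independent centered Gaussians and at most one sent entry. So whp the whole sum is at least $c_1n/4$.

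Whp $\|\zeta_0^{(1)}\|\le2\sqrt{\theta nv_0}$, and both $\|y\|$ and $\|z_0\|$ are at most $2\sqrt{nv_0}$. Hence \eqref{eq:residual} gives
\[
\|z_1^{(1)}\|\ge\frac{c_1}{9\sqrt{v_0}}\sqrt{n/\theta}-4\sqrt{nv_0}.
\]
For small $\theta$ this is \eqref{eq:trigger} with $t_0=1$ and $c_0=c_1/(10\sqrt{v_0})$. Lemma~\ref{lem:trap} finishes the proof.
\end{proof}

By sign invariance and averaging, part (a) also holds for some deterministic row-orthogonal matrices satisfying \eqref{eq:coherence}, with independent random signs on their columns. Taking the exponential allocation shows that \cite[Theorem 1]{Xu23} is false for semi-random designs. This does not contradict \cite{DSL24}, which concerns i.i.d.\ signals and separable denoisers.

The codes themselves are good. Consider successive cancellation, a simple relative of the decoder of \cite{JB14}. At stage $k$ it subtracts its decisions on the earlier layers from $y$. It then picks, in each section of $I_k$, the column with the largest inner product with the remainder.

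\begin{proposition}\label{prop:sc}
Suppose that $\Delta\to0$ and that, for some $\eta>0$, $E_\ell\ge(2+\eta)v_{k-1}\log M$ for all $k$ and $\ell\in I_k$. For each $\epsilon>0$, successive cancellation on the design \eqref{eq:design} errs in more than $\epsilon L$ sections with probability at most $e^{-\Omega(L)}$.
\end{proposition}
The hypothesis holds for the $K$-level allocation under \eqref{eq:rate}. It holds for the exponential allocation at any $R<C$ once $Ce^{-2C/K}>R$, because there $LP_\ell\ge2Cv_k$ on $I_k$.
\begin{proof}
By Hoeffding's inequality, all contrasts are below the constant $\epsilon_1$ of Lemma~\ref{lem:surrogate}, except with probability $e^{-\Omega(L)}$. Fix such a message. Apply that lemma with $t=k$ and $\zeta=\sum_{k'\ge k}u_{k'}$, and use Lemma~\ref{lem:norm} and \eqref{eq:margin}. Whp, $\|A\|_*=O(1)$, $\|w\|=O(\sqrt n)$, and for each $k$ the vector $A^T(y-Ax_0^{\le k-1})$ has margin $\Omega(\sqrt{\log M})$ in all but $o(L)$ sections of $I_k$.

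Run the decoder on a pair within distance $\tau\le1$ of such a pair, and let $e_k$ count the errors in the first $k$ stages. By \eqref{eq:norms}, the statistic at stage $k$ differs from the vector above by $O(\tau\sqrt n+\sqrt{e_{k-1}\log M})$ in $\|\cdot\|_{(\infty)}$. By \eqref{eq:margin}, $e_k\le o(L)+O(\tau^2L+e_{k-1})$. A small constant $\tau$ gives $e_K\le\epsilon L$, and Lemma~\ref{lem:stable}(a) applies.
\end{proof}

\subsection{Exact Order of the Error Exponent}
\begin{theorem}\label{thm:exponent}
Fix $K\ge2$, a rate satisfying \eqref{eq:rate}, the $K$-level allocation and $\epsilon\in(0,1/2)$. Let $\delta=(\log M)^{-(K-1)}$. For every sufficiently small fixed $\theta$ there are $D_0,\kappa,\kappa'>0$ such that the decoder \eqref{eq:vamp}--\eqref{eq:se} on the design \eqref{eq:design} behaves as follows.

(a) If $\Delta\le D_0\delta$, then for large $L$,
\[
\exp\Big\{-\frac{\kappa'L}{(\log M)^{2(K-1)}}\Big\}\le\Prob(\mathcal F_K)\le\Prob\big(\ser(K)>\epsilon\big)\le\exp\Big\{-\frac{\kappa L}{(\log M)^{2(K-1)}}\Big\}.
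\]

(b) If $\Delta\le D_0\delta$, then for all but a vanishing fraction of messages, the same bounds hold conditionally on the message with $n$ in place of $L$.

(c) There are interleavers with $\Delta=O(\delta)$ for which $\Prob(\mathcal F_K)\to1$.
\end{theorem}
\begin{proof}
\emph{A condition for failure.} Let $D_2=\Gamma_{K-1}^{-1}\log(3/\theta)$. Suppose that $\Delta$ and all $\chi_k$ are $O(\delta)$, and that
\begin{equation}\label{eq:large}
(-1)^Kd_0\ge D_2\delta .
\end{equation}
Lemma~\ref{lem:growth} gives $\pi_{K-1,\ell}^{(1)}\ge1/2$ on $I_K$ for large $L$. For $\theta\le1/4$ it follows that
$|\phi_{K-1}^{(1)}|\ge(v_{K-1}-v_K)/(4\theta v_{K-2})$. Now
\[
\zeta_{K-1}^{(1)}=u_K^{(1)}+w^{(1)}+\phi_{K-1}^{(1)}\zeta_{K-2}^{(1)}.
\]
Whp $\|\zeta_{K-2}^{(i)}\|^2=(1+o(1))n_iv_{K-2}$ and $\|u_K+w\|\le2\sqrt{nv_0}$. By Lemma~\ref{lem:track}, for small $\theta$, condition \eqref{eq:trigger} holds whp with $t_0=K-1$ and $c_0=(v_{K-1}-v_K)/(5\sqrt{v_0})$. Lemma~\ref{lem:trap} then shows that $\mathcal F_K$ holds whp.

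\emph{Lower bounds.} In \eqref{eq:tilt}, take $(-1)^KD$ large and positive. Then \eqref{eq:tiltcontrast} implies \eqref{eq:large}, so $\Q(\mathcal F_K)\to1$. Part (c) follows from (T1), and the lower bound in (a) follows from (T2).

Call a message typical if $|\chi_k|\le D_1\delta$ for all $k\le K$, where $D_1$ is chosen below. Fix a typical message and change the noise law by taking $\chi_{K+1}=(-1)^K(D_2+KD_1)\delta$. Then \eqref{eq:large} holds. The relative entropy of the new noise law from the true one is $O(n\delta^2)$. The inequality in (T2) gives the lower bound in (b).

\emph{Upper bounds.} Fix a typical message and the true noise law. Lemma~\ref{lem:growth} gives $|h_{K-1,\ell}|\le\Gamma_{K-1}KD_1+o(1)$ on $I_K$. Choose $D_1$ so small that the coefficients $\lambda_{K-1,k}^{(i)}$ satisfy the hypothesis of Lemma~\ref{lem:surrogate} with $t=K$. By \eqref{eq:levels}, every section then falls under case (a) of Lemma~\ref{lem:section}. Lemmas~\ref{lem:track} and~\ref{lem:norm} and \eqref{eq:margin} show that whp $(A,w)$ lies in the set $\mathcal G$ where $\|A\|_*=O(1)$, $\|w\|=O(\sqrt n)$, and $r_K$ has margin $\Omega(\sqrt{\log M})$ in all but $o(L)$ sections.

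By Lemma~\ref{lem:stable}(b) and \eqref{eq:margin}, any pair within distance $D_3\delta$ of $\mathcal G$ has $\ser(K)\le o(1)+O(D_3^2)$. This is at most $\epsilon$ for a small constant $D_3$. Lemma~\ref{lem:stable}(a) gives the upper bound in (b).

Finally, take $D_0=D_1\theta(1-\theta)/(2P)$. By \eqref{eq:contrast}, $|\E\chi_k|\le D_1\delta/2$. By Hoeffding's inequality, the fraction of atypical messages is at most $2Ke^{-\Omega(L\delta^2)}$. This completes (b) and gives the upper bound in (a).
\end{proof}

We add four comments. \textbf{(1)} At $T=K$, the power of $\log M$ in \eqref{eq:known} is $2(K+1)$. Any version of that bound that covers two-block designs, even with $\Delta=0$, needs a power of at least $2(K-1)$. \textbf{(2)} Since $R_K=C-C^2/K+O(K^{-2})$, the least admissible $K$ is asymptotic to $C^2/(C-R)$. So the power is unbounded near capacity, while successive cancellation on the same code loses no power of $\log M$ relative to $L$. \textbf{(3)} Parts (a) and (c) show that the imbalance that VAMP is guaranteed to tolerate has order exactly $(\log M)^{-(K-1)}$. Part (b) shows that discarding the atypical messages gains only one factor of $\log M$. \textbf{(4)} A uniformly random interleaver has $\Delta\le M^{-1/3}$ with probability tending to one, by Hoeffding's inequality for sampling without replacement. Hence the lower bounds in Theorems~\ref{thm:fail}(b) and~\ref{thm:exponent}(a) also hold for an ensemble that is invariant under all signed permutations of the columns.

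\section{Future Work}
For the exponential allocation we proved only one step of amplification. We expect a power of $\log M$ that is unbounded near capacity there too. A proof would have to follow the sections that sit at the decoding threshold, which the $K$-level allocation avoids. A decoder that knows the two blocks could use a separate coefficient $b_t$ for each, as decoders for spatially coupled designs do. It would be useful to know which corrections of this kind make VAMP stable on semi-random designs whose structure is not given in advance.

\appendices
\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
By Lemma~\ref{lem:norm}, whp $\|A\|_*$ and $\|G\|_*$ are $O(1)$, and $\|A-G\|_*$ is negligible. The coefficients $\lambda_{tk}^{(i)}$ are bounded, so whp $\|\zeta_t\|$ and $\|r_{t+1}^*\|_{(\infty)}$ are $O(\sqrt n)$. In particular $y\approx Gx_0+w=\zeta_0$. The vector $s_0=\hat x_0$ is deterministic, with $\E\|G\hat x_0\|^2=\|\hat x_0\|^2=nP/M$. Together with \eqref{eq:norms}, this proves the case $t=0$ for every allocation.

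Let $1\le t\le K-1$ and assume the claim for $t-1$. Put $x^*=g(r_t^*,1/v_{t-1})$. By Lemma~\ref{lem:se}(b) and \eqref{eq:lip}, $\|\hat x_t-x^*\|_{(1)}/\sqrt n$ is negligible. Hence $A\hat x_t\approx Gx^*$. By Lemma~\ref{lem:growth}, Lemma~\ref{lem:surrogate} applies to $r_t^*$. By \eqref{eq:levels}, layers $k\le t$ fall under case (a) of Lemma~\ref{lem:section} and the others under case (b).

Write $x^*=x_0^{\le t}+x'+x''$, where $x''$ is the restriction of $x^*$ to the unsent positions in layers $k>t$. Then $\|x'\|_{(1)}/\sqrt n$ is negligible. So is $\|x''\|/\sqrt n$, because a probability vector satisfies $\|p\|^2\le\max_jp_j$. It remains to compute $Gx''$.

Decompose each unsent column $g_j$ of block $i$ as
\[
g_j=r_{t,j}^*\,\frac{\zeta_{t-1}^{(i)}}{\|\zeta_{t-1}^{(i)}\|^2}+g_j^\perp .
\]
Condition on the sent columns, on $w$ and on $r_t^*$. This fixes $x''$. The $g_j^\perp$ remain independent and centered, with $\E\|g_j^\perp\|^2\le1$. So the conditional second moment of $\|\sum_jx_j''g_j^\perp\|$ is at most $\|x''\|^2$, and this sum is $\approx0$. For the parallel parts we use Lemma~\ref{lem:section}(b) and the fact that $\|\zeta_{t-1}^{(i)}\|^2/n_i-\rho_{t-1}^{(i)}$ is negligible. We obtain
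\[
A^{(i)}\hat x_t\approx\sum_{k\le t}u_k^{(i)}+\frac1{\theta_iv_{t-1}}\Big(\sum_{\ell>tL/K}P_\ell\pi_{t\ell}^{(i)}\Big)\zeta_{t-1}^{(i)}.
\]
By Lemma~\ref{lem:se}(b), $b_t$ differs negligibly from $v_{t-1}^{-1}\sum_{\ell>tL/K}P_\ell$. Also, $\alpha$ is negligible. So \eqref{eq:residual} gives
\[
z_t^{(i)}\approx\sum_{k>t}u_k^{(i)}+\phi_t^{(i)}\zeta_{t-1}^{(i)}=\zeta_t^{(i)}.
\]
The bounds on $x'$ and $x''$ also show that $\|s_t-x_0^{\le t}\|_{(\infty)}/\sqrt n$ is negligible. With \eqref{eq:norms}, this proves the claim on $r_{t+1}=s_t+A^Tz_t$. \qed

\section{Proof of Lemma~\ref{lem:trap}}\label{app:trap}
We work on the events of Lemmas~\ref{lem:norm} and~\ref{lem:ball} and on $\{\|y\|\le2\sqrt{nv_0}\}$, all of which hold whp. The rest of the argument is deterministic. Constants in $O(\cdot)$ do not depend on $\theta$ or $t$, although the required size of $L$ may depend on $\theta$.

\emph{Bounds for all times.} Since $b_t\le\bar b<1$, equation \eqref{eq:residual} gives
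\[
\|z_t^{(i)}\|\le\frac{2}{1-\bar b}\Big(\|y\|+\|A^{(i)}\|_*\sqrt{nP}\Big)=O\big(\sqrt{n/\theta_i}\big).
\]
We also have $\|s_t\|_{(\infty)}\le(\sqrt{nP}+\alpha\|r_t\|_{(\infty)})/(1-\alpha)$ and $\|r_{t+1}\|_{(\infty)}\le\|s_t\|_{(\infty)}+O(\sqrt{n/\theta})$. By induction, $\|s_t\|_{(\infty)}\le2\sqrt{nP}$ for large $L$. Hence
\begin{equation}\label{eq:dominant}
r_{t+1}=A^{(1)T}z_t^{(1)}+\xi_t,\qquad\|\xi_t\|_{(\infty)}=O(\sqrt n).
\end{equation}
Let $F$ and $H$ be the quantities of Lemma~\ref{lem:ball} for the set of all sections, so that $H=\Theta(\sqrt{n/\theta})$. Each $\hat x_t$ is a convex combination of messages. Therefore
\begin{equation}\label{eq:inball}
\|A^{(1)}\hat x_t\|\le\max_{\|e\|=1}F(e)\le\big(1+O(\sqrt\theta)\big)H .
\end{equation}

\emph{An invariant shell.} Choose $\beta>0$, independent of $\theta$, with $\beta\le(1-\bar b)/4$ and $\beta H\le c_0\sqrt{n/\theta}$. We claim that, for small $\theta$ and all $t\ge t_0$,
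\begin{equation}\label{eq:shell}
\beta H\le\|z_t^{(1)}\|\le(1+\beta)H .
\end{equation}
At $t=t_0$ this follows from \eqref{eq:trigger}, \eqref{eq:residual} and \eqref{eq:inball}. Assume it at time $t$, and put $u=z_t^{(1)}$ and $e=u/\|u\|$. The softmax average of $M$ numbers is at least their maximum minus $\log M$. So
\[
\langle\hat x_{t+1},r_{t+1}\rangle\ge\max_x\langle x,r_{t+1}\rangle-L\log M/\gamma_{t+1},
\]
where $x$ ranges over all messages. By \eqref{eq:dominant} and Lemma~\ref{lem:se}(a), $\langle A^{(1)}\hat x_{t+1},u\rangle\ge F(u)-O(n)$. Dividing by $\|u\|\ge\beta H$ gives $\langle A^{(1)}\hat x_{t+1},e\rangle\ge(1-O(\sqrt\theta))H$. Together with \eqref{eq:inball}, this yields $\|A^{(1)}\hat x_{t+1}-He\|=O(\theta^{1/4})H$. By \eqref{eq:residual},
\[
\big\|z_{t+1}^{(1)}+(H-b_{t+1}\|u\|)\,e\big\|=O(\theta^{1/4})H .
\]
The number $H-b_{t+1}\|u\|$ lies in $[3\beta H,H]$. For small $\theta$ this gives \eqref{eq:shell} at time $t+1$.

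\emph{Decisions.} Fix $t\ge t_0$ and put $u=z_t^{(1)}$. Let $S$ be the set of sections in which the decision from $r_{t+1}$ lies in $J_2$. The vector $A^{(1)T}u$ vanishes on $J_2$. So in a section $\ell\in S$ its largest entry is at most $2\|(\xi_t)_{\mathrm{sec}(\ell)}\|_\infty$. By Cauchy--Schwarz, $F_S(u)=O(n)$. Lemma~\ref{lem:ball} and \eqref{eq:shell} give $H_S=O(\sqrt n)$, and hence $|S|=O(\sqrt\theta)L$.

Outside $S$, a decision can be right only if $j_\ell\in J_1$. Such sections carry total power $\theta P+o(1)$ by \eqref{eq:contrast}, so there are $O(\theta)L$ of them. Thus $\ser(t+1)\ge1-O(\sqrt\theta)\ge1-\epsilon$ for small $\theta$. \qed

\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:norm}
Whp $\|W-I_n\|=O(\sqrt\alpha)$, and both $\|G^{(i)}\|_*$ and $\|A^{(i)}\|_*$ are at most $3+3\sqrt{R/\theta_i}$.
\end{lemma}
\begin{proof}
For $k\le k'$, the singular values of a standard Gaussian $k\times k'$ matrix lie within $\sqrt k+s$ of $\sqrt{k'}$, except with probability $2e^{-s^2/2}$ \cite{DS01}. Applying this to $\sqrt{n_i}\,G_i$ with $s=\sqrt{n_i}$ gives the bound on $W$. Next apply it with $s=2\sqrt{nR}$ to the nonzero columns of each submatrix of $\sqrt{n_i}\,G^{(i)}$ with one column per section. There are $M^L=e^{nR+O(1)}$ such submatrices, and $L=o(n_i)$. So whp $\|G^{(i)}\|_*\le2+2\sqrt{R/\theta_i}$. The bound for $A=WG$ follows.
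\end{proof}

The threshold in the next lemma is well known \cite{RGV17,RV19}. Part (b) is the high-temperature law of large numbers for the random energy model, with two classes of energies.

\begin{lemma}\label{lem:section}
Fix $\eta\in(0,1)$. Let $E=\Theta(\log M)$, $v=\Theta(1)$ and $M_1,M_2=\Theta(M)$, with $M_1+M_2=M-1$. There is a constant $\epsilon_0>0$ with the following property. Let $r\in\R^M$ consist of a fixed entry $r_\circ$ and two classes of independent centered Gaussians, where class $i$ has $M_i$ entries of variance $\rho_i$. Suppose that $|r_\circ-\sqrt E|\le\epsilon_0\sqrt{\log M}$ and $|\rho_i-v|\le\epsilon_0$. Define probability vectors by $p_j\propto e^{\sqrt E\,r_j/v}$ and $\pi^{(i)}\propto M_ie^{E\rho_i/(2v^2)}$.

(a) If $E\ge(2+\eta)v\log M$, then $1-p_\circ$ is negligible, and whp $r_\circ$ exceeds all other entries by $\Omega(\sqrt{\log M})$.

(b) If $E\le(2-\eta)v\log M$, then $\max_jp_j$ and $\sum_{j\in\text{class }i}p_jr_j-\pi^{(i)}\sqrt E\rho_i/v$ are negligible.
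\end{lemma}
\begin{proof}
Put $\beta=\sqrt E/v$ and $\nu=E/(v\log M)$. The mean of $\sum_{j\in\text{class }i}e^{\beta r_j}$ is $Z_i=M_ie^{\beta^2\rho_i/2}$, and
\begin{equation}\label{eq:ratio}
e^{\beta r_\circ}/Z_i=M^{\nu/2-1+O(\epsilon_0)+o(1)}.
\end{equation}
In case (a) the exponent is at least $\eta/4$ for small $\epsilon_0$, so Markov's inequality shows that $1-p_\circ$ is negligible. The margin follows from $r_\circ-r_j=\beta^{-1}\log(p_\circ/p_j)$.

In case (b), \eqref{eq:ratio} is negligible and $\beta^2\rho_i\le(2-\eta/2)\log M$ for small $\epsilon_0$. For $j$ in class $i$, put $X_j=e^{\beta r_j-\beta^2\rho_i/2}$. Then $\E X_j=1$ and $\E[r_jX_j]=\beta\rho_i$. With $s=\eta/8$,
\[
\E X_j^{1+s}=e^{s(1+s)\beta^2\rho_i/2}\le M^{s-s^2},\qquad \E|r_jX_j|^{1+s}=O(M^{s-s^2}\log M).
\]
Independent centered variables satisfy $\E|\sum_jY_j|^{1+s}\le2\sum_j\E|Y_j|^{1+s}$ \cite{vBE65}. Hence each of
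\[
\frac1{M_i}\sum_jX_j-1,\qquad\frac1{M_i}\sum_jr_jX_j-\beta\rho_i,\qquad\frac1{M_i}\max_jX_j
\]
has $(1+s)$-th absolute moment $O(M^{-s^2}\log M)$ and is negligible. For the maximum we used $\max_jX_j^{1+s}\le\sum_jX_j^{1+s}$. Substituting into the definition of $p$ proves (b).
\end{proof}

\begin{lemma}\label{lem:surrogate}
Fix an allocation, $K$ and $\eta$, and let $\Delta\to0$. There is a constant $\epsilon_1>0$ with the following property. Let $1\le t\le K$ and $\zeta^{(i)}=\sum_k\lambda_k^{(i)}u_k^{(i)}$, with deterministic coefficients. Suppose that $|\chi_k|\le\epsilon_1$ and $|\lambda_k^{(i)}-\one\{k\ge t\}|\le\epsilon_1$ for all $k,i$. Then the conclusions of Lemma~\ref{lem:section} hold for section $\ell$ of $r^*=x_0^{\le t-1}+G^T\zeta$, uniformly in $\ell$, with
\[
E=E_\ell,\qquad v=v_{t-1},\qquad\rho_i=\sum_k\big(\lambda_k^{(i)}\big)^2\varsigma_k^{(i)},
\]
and with $(f_\ell,1-f_\ell)$ in place of $(M_1,M_2)$ in the definition of $\pi$. Class $i$ consists of the unsent positions in $J_i$. The averages over sections of the absolute errors and of their squares are also negligible.
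\end{lemma}
\begin{proof}
Given $w$ and the sent columns, the unsent entries of $r^*$ are independent centered Gaussians. Their variance in block $i$ is $\|\zeta^{(i)}\|^2/n_i$. This differs negligibly from $\rho_i$, by concentration of $\chi^2$ variables. Replacing it by $\rho_i$, and changing a class size by one, changes $\pi$ negligibly.

Now let $\ell\in I_k$, and let the sent column $g_{j_\ell}$ lie in block $i$. Then $\zeta^{(i)}=\lambda_k^{(i)}\sqrt{E_\ell}\,g_{j_\ell}+\zeta'$, where $\zeta'$ is Gaussian with covariance $O(1)I$ and independent of $g_{j_\ell}$. So
\[
r_{j_\ell}^*=\sqrt{E_\ell}\big(\one\{k<t\}+\lambda_k^{(i)}\|g_{j_\ell}\|^2\big)+\langle g_{j_\ell},\zeta'\rangle .
\]
For small $\epsilon_1$, whp this is within $\epsilon_0\sqrt{\log M}$ of $\sqrt{E_\ell}$ and the two variances are within $\epsilon_0$ of $v_{t-1}$. Lemma~\ref{lem:section} thus applies conditionally.

Gaussian tails give $\max_j|r_j^*|\le\log M$ whp, so all the errors are bounded by a power of $\log M$. By Markov's inequality, the fraction of sections in which the conclusion fails is negligible. This proves the statement on averages.
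\end{proof}

\begin{lemma}\label{lem:ball}
Let $\Delta\to0$. For a set $S$ of sections and $u\in\R^{n_1}$, put $F_S(u)=\sum_{\ell\in S}\sqrt{E_\ell}\max_{j\in\mathrm{sec}(\ell)}(A^{(1)T}u)_j$. There are numbers $H_S=\Theta\big(\frac{|S|}L\sqrt{n/\theta}\big)$ such that whp
\[
\big|F_S(u)-H_S\|u\|\big|\le O(\sqrt n)\,\|u\|\qquad\text{for all }S\text{ and }u .
\]
The implied constants do not depend on $\theta$.
\end{lemma}
\begin{proof}
Let $\mathcal X_S\subset\R^{N_1}$ consist of all messages, restricted to $J_1$ and set to zero outside the sections in $S$. Its radius is at most $\sqrt{nP}$. Its Gaussian width is
\[
\mathrm w(\mathcal X_S)=\E\max_{x\in\mathcal X_S}\langle Z,x\rangle=(1+o(1))\sum_{\ell\in S}\sqrt{2E_\ell\log M}.
\]
Put $H_S=\mathrm w(\mathcal X_S)/\sqrt{n_1}$, which has the stated order. The two-sided Chevet inequality \cite[Section 11.2]{Ver18} states that a standard Gaussian matrix $B$ with $k$ rows and a bounded set $\mathcal X$ satisfy
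\[
\E\sup_{\|u\|=1}\Big|\sup_{x\in\mathcal X}\langle Bx,u\rangle-\mathrm w(\mathcal X)\Big|\le O(\sqrt k)\,\mathrm{rad}(\mathcal X),
\]
with an absolute constant. The supremum is $\mathrm{rad}(\mathcal X)$-Lipschitz in $B$. So it exceeds its mean by $\sqrt k\,\mathrm{rad}(\mathcal X)$ with probability at most $e^{-k/2}$. Take $B=\sqrt{n_1}\,G_1$ and a union bound over the $2^L=e^{o(n_1)}$ sets $S$. This proves the claim with $G$ in place of $A$. Passing to $A=WG$ replaces $u$ by a vector of norm $(1+o(1))\|u\|$, which adds an error $o(\sqrt n)\|u\|$.
\end{proof}

\end{document}
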